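# A note on the cost of ⊤-Sylvester iterations beyond the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The palindromic doubling algorithm of Lin and Chiang solves $AX+X^\top B=C$ when the eigenvalues of $A-\lambda B^\top$ lie inside the unit circle. We determine how far outside they may move before all methods of this kind lose their logarithmic worst-case cost. The methods considered form linear combinations, products, inverses and transposes of complex matrices in exact arithmetic, without conjugation or access to entries. A method may be designed for a given spectral region $E$. It must run without breakdown and reach relative error $1/2$ whenever $B=I$ and $A$ is normal with spectrum in $E$.

Suppose that $|a|^2\le1+\theta\delta$ and $|1-ab|\ge\delta$ for all $a,b\in E$. For fixed $\theta$ and $\delta\to0$, the worst region costs $\Theta(\log(1/\delta))$ operations if $-1\le\theta<1$, and $\Theta(\delta^{-1}/\log(1/\delta))$ operations if $\theta>1$. In a disc of fixed radius greater than one, the worst cost is $\delta^{-2}$ up to a factor $O(\log^2(1/\delta))$. If the scalars may depend on the whole equation, then for $\theta>1$ some equations of exponentially large order, not necessarily normal, still need $\Omega(\delta^{-1/2})$ operations to reach relative error $1/16$.

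## 1. Introduction

Doubling algorithms are efficient because $k$ steps, each made of a few matrix operations, apply a rational function of degree $2^k$. Their cost therefore grows only logarithmically as an equation approaches singularity. This note studies the limits of that property for the ⊤-Sylvester equation

$$AX+X^\top B=C,\qquad A,B,C,X\in\mathbb C^{n\times n}.\tag{1}$$

If $B$ is nonsingular, replacing $X$ by $B^\top X$ and $A$ by $AB^{-\top}$ gives

$$AX+X^\top=C,\tag{2}$$

and we work with this form. Equation (2) is uniquely solvable if $\sigma(A)$ is reciprocal free, that is, if $ab\ne1$ for all $a,b\in\sigma(A)$. We say that a set $E$ has *gap* $\delta$ if $|1-ab|\ge\delta$ for all $a,b\in E$.

Direct methods for (1) use the generalized Schur form [4, 6], and projection methods are available for large problems [7, 22]. Lin and Chiang [10] adapted the palindromic doubling algorithm of [9] to (1). They proved that it is well defined and quadratically convergent when the spectrum lies inside the unit circle, and they left open the case of eigenvalues beyond the circle. The later doubling method of Benner, Iannazzo, Meini and Palitta [3] also splits the spectrum along the unit circle. For standard Sylvester equations, other geometries can be handled by polynomial separation of the spectra [13] or by approximating a sign function [1, 16].

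The usual lower bounds for rational methods come from Zolotarev numbers [2] and concern the degree. Since repeated squaring reaches exponential degree, they yield only logarithmic bounds on the number of matrix operations. Lower bounds for matrix–vector algorithms [5] do not cover squaring. We know of no earlier superlogarithmic bound, in terms of the gap, for methods that may both multiply and invert matrices.

Let $T(R,\delta)$ be the number of matrix operations needed to reach relative error $1/2$ on the worst region with gap $\delta$ in the disc $|z|\le R$. The method knows the region and must work for every normal $A$ with spectrum in it; Section 2 gives the exact model. We prove the following estimates as $\delta\to0$.

| Radius | $T(R,\delta)$ |
|---|---|
| $R^2=1+\theta\delta$, with $-1\le\theta<1$ fixed | $\Theta(\log(1/\delta))$ |
| $R^2=1+\theta\delta$, with $\theta>1$ fixed | $\Theta(\delta^{-1}/\log(1/\delta))$ |
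| $R>1$ fixed | $\Omega(\delta^{-2}/\log^2(1/\delta))$ and $O(\delta^{-2})$ |

Thus logarithmic cost extends beyond the unit circle, but in the worst case only up to the radius $\sqrt{1+\delta}$. No choice of shifts, scalings or higher-order steps made from knowledge of the region avoids the jump. In the last row, no method in the model improves on a discretized contour integral by more than a factor $O(\log^2(1/\delta))$.

The main lower bound uses a region with many holes. A correct method must have a breakdown point in each hole and none in the region. These points are the zeros of a polynomial $q$, whose degree may be exponential. We show that comparatively few Taylor coefficients of $q'/q$ reveal which holes are present. We then count their possible values, using a representation due to Schnorr [17] and Warren's theorem [21].

Section 2 sets up the model and reduces it to scalar functions. Section 3 treats radii below the threshold. Section 4 proves the lower bounds above it, including one for scalars that depend on the data. Section 5 constructs a matching iteration, and Section 6 concludes.

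## 2. Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb D(\mu,r)$ for an open disc. Throughout, $\delta$ is sufficiently small. Implied constants, and positive constants denoted by $c$, may depend on the fixed parameter $\theta$ or $R$.

Eliminating $X^\top$ between (2) and its transpose gives the known Stein form (see [14])

$$\mathcal L(X):=X-AXA^\top=C^\top-CA^\top.\tag{3}$$

Put $\operatorname{sep}(A)=\sigma_{\min}(I-A\otimes A)$. For normal $A$, the inequality $\operatorname{sep}(A)\ge\delta$ says that $\sigma(A)$ has gap $\delta$.

**Definition 2.1.** A *program of length $s$* is a list $I,A,C,Z_1,\dots,Z_s$ in which each $Z_i$ is one of

$$\alpha Z+\beta Z',\qquad ZZ',\qquad Z^{-1},\qquad Z^\top,$$

where $Z,Z'$ are earlier members and $\alpha,\beta\in\mathbb C$. It is *defined* on $(A,C)$ if every matrix that it inverts is nonsingular. Its *shape* is the list with the scalars left unspecified.

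The program *solves $E$ to accuracy $\varepsilon$* if it is defined and satisfies $\|Z_s-X\|_F\le\varepsilon\|X\|_F$ for every $n$, every normal $A$ with $\sigma(A)\subset E$, and every $C$. Let $\operatorname{cost}(E)$ be the least length that gives accuracy $1/2$. Let $T(R,\delta)$ be the supremum of $\operatorname{cost}(E)$ over compact sets $E\subset\{|z|\le R\}$ with gap $\delta$.

For example, $k$ steps of the algorithm in [10] for (2) form a program of length $O(k)$. The same holds for the Smith, ADI and Newton sign iterations with prescribed parameters. There are $(2s)^{O(s)}$ shapes of length $s$, and a shorter program can be padded to length $s$.

We need two published results.

**Theorem 2.1** (Warren [21]; see also [15]). *Any $m$ real polynomials of degree at most $d\ge1$ in $p$ real variables take at most $(8edm)^p$ sign vectors in $\{-1,0,1\}^m$.*

**Theorem 2.2** (Spencer [20], with the rounding theorem of [11]). *Let $H\in[-1,1]^{m\times p}$, where $p\le m$. For every $x\in\mathbb R^p$ there is $k\in\mathbb Z^p$ with $\|H(x-k)\|_\infty=O(\sqrt m)$, where the constant is absolute.*

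We now describe equations on which every program acts in a simple way. Given $M,G\in\mathbb C^{m\times m}$ with $G=G^\top$, the *lift* of $(M,G)$ is (2) with

$$A=U\begin{bmatrix}M&0\\0&0\end{bmatrix}U^H,\qquad C=U\begin{bmatrix}0&G\\0&0\end{bmatrix}U^H,\qquad U=\frac1{\sqrt2}\begin{bmatrix}I&I\\ \mathrm iI&-\mathrm iI\end{bmatrix}.$$

The matrix $U$ is unitary and $U^\top U=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. In the basis $U$, transposition therefore acts by

$$\begin{bmatrix}Z_{11}&Z_{12}\\0&Z_{22}\end{bmatrix}\longmapsto\begin{bmatrix}Z_{22}^\top&Z_{12}^\top\\0&Z_{11}^\top\end{bmatrix}.$$

For a rational function $F(a,b)$, define $F[G]$ by letting $a$ act on $G$ as left multiplication by $M$, and $b$ as right multiplication by $M^\top$. If $\sigma(M)$ is reciprocal free, the solution of the lift vanishes outside its $(1,2)$ block. By (3), that block is

$$Y=F_*[G],\qquad F_*(a,b)=\frac{1-b}{1-ab}.\tag{4}$$

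**Lemma 2.1.** *Consider a program of length $s$ that is defined on some lift, and put $D=3^s$. There are polynomials $q(z)$ and $P(a,b)$, of degree at most $D$ in each variable, with the following properties.*

*i) The program is defined on the lift of $(M,G)$ if and only if $q$ has no zero in $\sigma(M)$. The $(1,2)$ block of its output is then $F[G]$, where $F(a,b)=P(a,b)/(q(a)q(b))$.*

*ii) The polynomial $q$ is computed from $1$ and $z$ by at most $6s+1$ scalar linear combinations, products and inversions. This computation is defined wherever $q(z)\ne0$.*

*iii) For a fixed shape, the coefficients of $q$ and $P$ are polynomials of degree at most $5^s$ in the scalars.*

*Proof.* In the basis $U$, each member of the list has the form

$$\begin{bmatrix}u(M)&F[G]\\0&v(M)^\top\end{bmatrix}.$$

Indeed, the triples $(u,v,F)$ of $I,A,C$ are $(1,1,0)$, $(z,0,0)$ and $(0,0,1)$. Linear combinations act componentwise. A product, an inverse and a transpose give, respectively,

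$$\big(u\tilde u,\ v\tilde v,\ u(a)\tilde F+F\tilde v(b)\big),\qquad\Big(\frac1u,\ \frac1v,\ \frac{-F}{u(a)v(b)}\Big),\qquad\big(v,\ u,\ F(b,a)\big).$$

Start with $q=1$. At a product replace $q$ by $q^2$, and at an inversion replace it by $q(qu)(qv)$. These rules keep $qu$, $qv$ and $q(a)q(b)F$ polynomial for all triples formed so far. Starting from the bound $1$, each instruction multiplies the degree bound in each variable by at most $3$, and the degree bound in the scalars by at most $5$. This proves the degree claims and iii).

If the earlier instructions are defined, an inversion is defined exactly when $qu$ and $qv$ have no zero in $\sigma(M)$. This gives i). Finally, each instruction needs at most two scalar operations for $u,v$ and four for $q$, and one more operation produces the constant $0$. This gives ii). ∎

In particular, the error of the program on a lift is at least $\|F[G]-Y\|_F$. We will often use the *elementary pair*

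$$M=\begin{bmatrix}a&0\\0&b\end{bmatrix},\qquad G=\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

for which

$$F[G]_{12}=F(a,b),\qquad\|Y\|_F^2=\frac{|1-a|^2+|1-b|^2}{|1-ab|^2}.\tag{5}$$

## 3. Equations below the threshold

If $\|A\|^2<1+\delta$, Smith's doubling [19] converges for the damped matrix $A/\sqrt{1+\delta}$. We use it as a preconditioner for (3). Fix $0\le\theta<1$, put $\beta=2/(1-\theta)$, and let $k$ be the least integer with $2^k\ge(\beta/\delta)\log(4\beta)$.

**Algorithm 1: damped doubling**

1. Set $X_0=0$, $A_0=A/\sqrt{1+\delta}$, and $A_i=A_{i-1}^2$ for $1\le i<k$.
2. For $t=0,1,\dots$:
   - set $V=C^\top-CA^\top-\mathcal L(X_t)$;
   - for $i=0,\dots,k-1$, replace $V$ by $V+A_iVA_i^\top$;
   - set $X_{t+1}=X_t+V/(16\beta^2(1+\delta))$.

**Theorem 3.1.** *If $\|A\|^2\le1+\theta\delta$ and $\operatorname{sep}(A)\ge\delta$, then*

$$\|X_t-X\|_F^2\le\Big(1-\frac1{64\beta^2}\Big)^t\|X\|_F^2.$$

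*Hence one program of length $O(\log(1/\delta)\log(1/\varepsilon))$ reaches relative error $\varepsilon\le1/2$ for all such $A$, normal or not.*

*Proof.* Let $\mathcal K=(\mathcal L+\delta I)^{-1}\mathcal L$. For $Z=(\mathcal L+\delta I)V$ we have

$$\|Z-\mathcal KZ\|_F=\delta\|V\|_F\le\|\mathcal LV\|_F=\|\mathcal KZ\|_F.$$

Hence $\operatorname{Re}\langle\mathcal KZ,Z\rangle\ge\frac12\|Z\|_F^2$. Also $\|(\mathcal L+\delta I)^{-1}\|\le1/((1-\theta)\delta)$, so $\|\mathcal K\|\le\beta$.

The operator $\mathcal T(Z)=A_0ZA_0^\top$ has norm at most $1-\delta/\beta$, so $\|\mathcal T^{2^k}\|\le1/(4\beta)$. One outer step multiplies the error by $I-\widetilde{\mathcal K}/(16\beta^2)$, where

$$\widetilde{\mathcal K}=\frac1{1+\delta}\sum_{i=0}^{2^k-1}\mathcal T^i\mathcal L=(I-\mathcal T^{2^k})\mathcal K.$$

This operator is within $1/4$ of $\mathcal K$. Its Hermitian part is therefore at least $I/4$, and its norm is at most $2\beta$. It follows that

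$$\Big\|I-\frac{\widetilde{\mathcal K}}{16\beta^2}\Big\|^2\le1-\frac1{32\beta^2}+\frac1{64\beta^2}.\qquad∎$$

The logarithm is needed even inside the unit circle, by a standard rank argument.

**Theorem 3.2.** *The disc $E=\{|z|^2\le1-\delta\}$ has gap $\delta$, and $\operatorname{cost}(E)=\Omega(\log(1/\delta))$.*

*Proof.* The gap is clear. Let $m=\lfloor1/\delta\rfloor$, $a_j=\sqrt{1-\delta}\,e^{2\pi\mathrm ij/m}$ and $M=\operatorname{diag}(a_1,\dots,a_m)$, and let $G$ be the matrix of ones. Then $Y=Q\operatorname{diag}(1-a_l)$, where $Q_{jl}=1/(1-a_ja_l)$.

Expanding the geometric series shows that the singular values of $Q$ are proportional to $(1-\delta)^i$, $0\le i<m$. Their ratios are at most $e$. Since $\sum_l|1-a_l|^2\ge m$, we obtain $\|Y\|_F^2\ge m\|Y\|^2/(4e^2)$.

By Lemma 2.1, $F[G]$ has rank at most $3^s+1$. By the Eckart–Young theorem, accuracy $1/2$ requires $(3^s+1)\|Y\|^2\ge\frac34\|Y\|_F^2$. Thus $3^s+1\ge m/40$. ∎

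## 4. Equations above the threshold

### 4.1. Perforated regions

Let $1<R\le1.1$ and

$$\Delta=\{|z|\le R,\ \operatorname{Im}z\ge1/4\},\qquad z_0=\mathrm i/2.$$

A *perforation* consists of a number $0<h\le1/100$ and centres $\mu_1,\dots,\mu_N$ satisfying

$$1/R\le|\mu_j|\le1,\qquad\pi/3\le\arg\mu_j\le2\pi/3,$$

such that the discs $\mathbb D(\mu_j,\delta|\mu_j|+4h)$ are disjoint and contained in $\Delta$. Its *holes* are $H_j=\mathbb D(\mu_j,\delta|\mu_j|)$. Let $\Gamma_j$ be the circle of radius $\delta|\mu_j|+2h$ about $\mu_j$.

Write $\rho(z)$ for the distance from $z$ to $(\mathbb C\setminus\Delta)\cup\bigcup_jH_j$. A number $\Lambda\ge\log(1/h)$ is a *depth* of the perforation if every point of every $\Gamma_j$ can be reached from $z_0$ by a path on which

$$\rho\ge2h,\qquad\int\frac{|dz|}{\rho(z)}\le\Lambda.\tag{6}$$

For $S\subset\{1,\dots,N\}$, define

$$E_S=\{0\}\cup\Big(\Delta\setminus\bigcup_{j\in S}H_j\Big)\cup\{1/\mu_j:j\in S\}.$$

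This set lies in $|z|\le R$ and has gap $\delta$. Indeed, for $a,b\in\Delta$ we have $|1-ab|=|b|\,|1/b-a|\ge1/16$. A product of two points $1/\mu_j$ has negative real part. Finally, $|1-a/\mu_j|\ge\delta$ for $a\notin H_j$.

We first show that a correct program records the set $S$.

**Lemma 4.1.** *If a program solves $E_S$ to accuracy $1/2$, then its polynomial $q$ has no zero in $E_S$, and has a zero in $H_j$ for each $j\in S$.*

*Proof.* The first claim follows from Lemma 2.1 i). For the second, let $j\in S$, $b=1/\mu_j$ and $a\in\partial H_j$. Then $|1-a|\le|1-b|+\delta\le\frac32|1-b|$. By (4) and (5), accuracy on the elementary pair gives

$$|1-b-(1-ab)F(a,b)|\le\frac{\sqrt{13}}4|1-b|<|1-b|.$$

If $q$ had no zero in $H_j$, the function on the left would be holomorphic in $a$ on the closed disc. It equals $1-b$ at $a=\mu_j$, contrary to the maximum principle. ∎

The next lemma recovers $S$ from a Taylor expansion at the single point $z_0$. The length of the expansion depends only logarithmically on the degree.

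**Lemma 4.2.** *Given a perforation of depth $\Lambda$ and $D\ge1$, put $K=\lceil2e^{10\Lambda}\log(3D/h)\rceil$. There are linear forms $\varphi_1,\dots,\varphi_N$ on $\mathbb C^K$ with the following property.*

*Let $S$ be any subset, and let $q$ have degree at most $D$, no zero in $E_S$, and a zero in each $H_j$ with $j\in S$. If $x\in\mathbb C^K$ lists the first $K$ Taylor coefficients of $q'/q$ at $z_0$, then*

$$S=\{j:\operatorname{Re}\varphi_j(x)>1/2\}.$$

*Proof.* Let $\mathcal O$ be the component of $\{\rho>h\}$ containing $z_0$, and let $\psi$ be its Green function with pole $z_0$. Since $\rho(z_0)=1/4$, the domain contains $\mathbb D(z_0,1/8)$. Thus $\psi\ge\log2$ on the circle $|z-z_0|=1/16$.

Follow a path (6) from its last point on this circle. Along it, $\rho(z)\le1/4+|z-z_0|\le5|z-z_0|$. Hence $\psi$ is positive and harmonic in $\mathbb D(z,\rho(z)/5)$, and Harnack's inequality gives $|\nabla\log\psi|\le10/\rho$. Therefore

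$$\psi\ge e^{-10\Lambda}\log2\quad\text{on every }\Gamma_j.$$

On the space of bounded holomorphic functions on $\mathcal O$, consider the functionals

$$I_j(f)=\frac1{2\pi\mathrm i}\oint_{\Gamma_j}f(z)\,dz.$$

If $f$ vanishes to order $K$ at $z_0$, the maximum principle for $\log|f|+K\psi$ gives $|f|\le\|f\|_\infty e^{-K\psi}$. So $I_j$ has norm at most $h/(3D)$ on the subspace of such functions.

By the Hahn–Banach theorem, this restriction extends to the whole space with the same norm. The difference between $I_j$ and the extension vanishes on the subspace. It is therefore a linear form $\varphi_j$ in the first $K$ Taylor coefficients.

Now take $f=q'/q$. Every zero of $q$ has distance at least $h$ from $\mathcal O$, so $\|f\|_\infty\le D/h$. Hence $|I_j(f)-\varphi_j(x)|\le1/3$. By the argument principle, $I_j(f)$ is a positive integer for $j\in S$ and is zero otherwise. ∎

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every perforation with $N$ holes and depth $\Lambda$, all but at most $2^{N/2}$ of the $2^N$ sets $S$ satisfy*

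$$\operatorname{cost}(E_S)\ge cN/\Lambda.$$

*Proof.* We count the sets $S$ for which $E_S$ is solved by a program of length $s$, where $1\le s\le N$. Take the scalar computation of Lemma 2.1 ii), append the operation $1/q$, and fix the shape. This computation is defined at $z_0$.

Following Schnorr [17], regard both its scalars and the values at $z_0$ of all its intermediate results as parameters. There are $O(s)$ of them. For $k\ge1$, the $k$th Taylor coefficient of the $i$th result is a polynomial of degree at most $2ik$ in these parameters, depending only on the shape. To see this, use induction on $i$, with subscripts denoting Taylor coefficients:

- A linear combination raises the degree bound $2(i-1)k$ by at most $1$.
- So does a product, since $(uv)_k=u_0v_k+u_kv_0+\sum_{0<l<k}u_lv_{k-l}$.
- An inverse $w=1/u$ raises it by at most $k+1\le2k$, since $w=w_0\sum_{r\ge0}\big(-w_0(u-u_0)\big)^r$.

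Apply Lemmas 4.1 and 4.2 with $D=3^s$. As $q'/q=q'\cdot(1/q)$, the set $S$ is determined by the signs of $N$ real polynomials of degree $O(sK)$ in $O(s)$ real variables.

Comparing areas gives $N=O(h^{-2})$, so $\log N$, $\log s$ and $\log K$ are all $O(\Lambda)$. By Theorem 2.1, the number of sets $S$, summed over all shapes, is at most

$$(2sKN)^{O(s)}=e^{O(s\Lambda)}.$$

This is at most $2^{N/2}$ when $s\le cN/\Lambda$. ∎

### 4.2. Two examples

It remains to find perforations with many holes and small depth.

**Example 4.1 (a row of holes).** Fix $\theta>1$ and let $R^2=1+\theta\delta$. Take

$$\mu_j=R^{-1}e^{\mathrm i(\pi/3+3\theta\delta j)},\qquad1\le j\le N=\Big\lfloor\frac{\pi}{9\theta\delta}\Big\rfloor,\qquad h=\frac{(\theta-1)\delta}{4R}.$$

The enlarged discs have radius $\theta\delta/R$. They are disjoint, and they lie in $\Delta$ because $(1+\theta\delta)/R=R$. The condition $\theta>1$ is what leaves room for the region to surround each hole.

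From $z_0$, follow $|z|=1/2$ to the ray through $\mu_j$, move outward to $\Gamma_j$, and then follow $\Gamma_j$. On the radial part,

$$\rho(z)\ge\min\{1/6,\ (1-\delta)/R-|z|\}\ge2h,$$

so this part contributes $O(\log(1/\delta))$ to (6). The other two parts contribute $O(1)$. Hence $N=\Theta(1/\delta)$ and $\Lambda=O(\log(1/\delta))$.

**Example 4.2 (a Cantor array of holes).** Fix $1<R\le1.1$. Choose a square in $\{1/R\le|z|\le1\}$ with sides parallel to the axes, centre on the positive imaginary axis, and fixed side $\ell_0\le R-1$. Let $L$ be the largest integer with $\ell_02^{-L}\ge40\delta$, and put

$$\ell_i=\ell_02^{-i}(1-1/L)^i.$$

For $i<L$, replace each square of level $i$ by its four corner squares of side $\ell_{i+1}$. Then $10\delta\le\ell_L\le80\delta$. The centres of the $N=4^L=\Theta(\delta^{-2})$ final squares form a perforation with $h=\delta$.

The union of the final squares is a product set. So the horizontal and vertical lines through the centre of a square of level $i<L$ stay at distance at least $\ell_i/(2L)$ from every final square. They also stay at distance at least $4\delta$ from every hole.

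Move from $z_0$ up to the centre of the initial square. Pass from each centre to the centre of a child, first horizontally and then vertically, until level $L-1$. Each of these $L$ stages contributes $O(L)$ to (6). Finish by moving straight toward $\mu_j$ until $\Gamma_j$ is reached, and then along $\Gamma_j$. This last part has length $O(\delta)$ and satisfies $\rho\ge2\delta$. Hence $\Lambda=O(\log^2(1/\delta))$.

Since $T(R,\delta)$ is nondecreasing in $R$, Theorem 4.1 gives the following.

**Corollary 4.1.** *For fixed $\theta>1$ and for fixed $R>1$, respectively,*

$$T(\sqrt{1+\theta\delta},\delta)=\Omega\Big(\frac1{\delta\log(1/\delta)}\Big),\qquad T(R,\delta)=\Omega\Big(\frac1{\delta^2\log^2(1/\delta)}\Big).$$

The square roots of these bounds hold if only products and inversions are counted. Indeed, if there are $p$ such operations, every member of the list is a linear combination of $I,A,C$, their $p$ results, and the transposes of these matrices. The program can then be rewritten with length $O((p+1)^2)$.

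### 4.3. Scalars that depend on the data

Corollary 4.1 concerns one program for a whole region. In practice the scalars may be computed from norms or eigenvalues, or drawn at random. We show that the conclusion of Theorem 3.1 fails for $\theta>1$ even then, provided that the order of the equation is large. The counting step follows the method of Goldberg and Jerrum [8].

**Theorem 4.2.** *Fix $\theta>1$. For every sufficiently small $\delta$ there is an equation (2) of order $2^{O(\delta^{-1/2})}$, with $\|A\|^2\le1+\theta\delta$ and $\operatorname{sep}(A)\ge\delta$, having the following property. Every program that is defined on this one equation and has relative error at most $1/16$ has length $\Omega(\delta^{-1/2})$.*

*Proof.* Take $R$, $N$ and $\mu_j$ from Example 4.1. For a small constant $c_0$, put

$$s=\lfloor c_0\sqrt N\rfloor,\qquad D=3^s,\qquad m=4^s,\qquad\tau=\tfrac16\min\{1,\theta-1\},\qquad\omega=e^{2\pi\mathrm i/(m+1)}.$$

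*The equations.* We attach two pairs to each centre $\mu=\mu_j$. The first is

$$\mathcal J_j=\big(\mu(I+\theta\delta J),\ e_1e_1^\top\big),$$

where $J$ is the lower shift matrix of order $m$. The second, $\mathcal R_j$, is the direct sum of the elementary pairs with

$$a_{kl}=\mu(1+\delta r_k\omega^l),\qquad b_k=\frac1{\mu(1+\delta y_k)},\qquad y_k=\frac{\tau k}m,\qquad r_k=1+2\tau+y_k,$$

for $1\le k\le m$ and $0\le l\le m$.

Given $S$, form the direct sum of the $\mathcal R_j$ with $j\in S$ and the $\mathcal J_j$ with $j\notin S$. Scale the $N$ right-hand sides so that each corresponding $Y$ has Frobenius norm one, and take the lift. Its order is at most $4Nm(m+1)$, and $\|A\|\le R$.

To verify $\operatorname{sep}(A)\ge\delta$, it suffices to consider two nonzero diagonal blocks. Each block is either a scalar $b_k$ or is within $\theta\delta/R$ of some $\mu_jI$. For two blocks of the same kind, the Kronecker product is within $O(\delta)$ of a scalar matrix with negative real part. For blocks of different kinds at different centres, the relevant singular value is at least $(2.9\theta-\theta-\tau)\delta/(1+\tau\delta)\ge\delta$. At the same centre,

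$$|1-a_{kl}b_{k'}|=\delta\,\frac{|r_k\omega^l-y_{k'}|}{1+\delta y_{k'}}\ge\delta.$$

*The two pairs exclude each other.* Call a program *good* on a pair if it is defined on the lift and $\|F[G]-Y\|_F\le\|Y\|_F/8$. We claim that a program of length $s$ that is good on $\mathcal J_j$ is not good on $\mathcal R_j$.

Substitute $a=\mu(1+\theta\delta z)$ and $b=\mu(1+\theta\delta w)$, and regard $q,P,F$ as functions of $z,w$. Rescale $q$ and $P$ so that

$$q(z)=\prod_\zeta\frac{z-\zeta}{1+|\zeta|}.$$

The moduli of the coefficients of $q$ then sum to at most one. On $\mathcal J_j$, the entries of $F[G]$ are the Taylor coefficients of $F$ at $(0,0)$ of degree less than $m$ in each variable. Here $\operatorname{sep}(M)\ge1-O(\delta)$, so $\|Y\|_F\le3$, and these coefficients have modulus at most $4$.

Let $w_k$ correspond to $b_k$, so that $|w_k|\le3/\delta$. For $i<m$, the coefficient of $z^i$ in $P(z,w)/q(z)=q(w)F(z,w)$ is a polynomial in $w$ of degree at most $D<m$. Its coefficients have modulus at most $4$. Its modulus at $w_k$ is therefore at most $B_0=4(D+1)(3/\delta)^D$.

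Let $t_k(z)$ be the Taylor polynomial of $P(z,w_k)/q(z)$ of degree less than $m$. The difference $P(z,w_k)-q(z)t_k(z)$ consists of the terms of $-qt_k$ of degree at least $m$. With $\lambda=(1+3\tau)/\theta<1$, we obtain

$$|P(z,w_k)-q(z)t_k(z)|\le\frac{B_0\lambda^m}{1-\lambda},\qquad|z|\le\lambda.\tag{7}$$

The circles $|z|=r_k/\theta$ are at least $\tau/(2\theta m)$ apart, and so are the points $w_k$. Each zero of $q$ is therefore within $\tau/(5\theta m)$ of at most one circle and at most one $w_k$. At least $m-2D\ge m/2$ indices $k$ are affected by no zero. For such $k$ we have $|q(z)q(w_k)|\ge(c\delta/m)^{2D}$ on the $k$th circle. Since $D\log(m/\delta)=o(m)$, inequality (7) gives

$$|F(z,w_k)-t_k(z)/q(w_k)|\le1,\qquad|z|=r_k/\theta.$$

Multiply the values at $z=r_k\omega^l/\theta$ by $\omega^l$ and average over $l$. The average for $t_k$ is zero, so the average for $F$ has modulus at most $1$. By (4), the average for $F_*$ has modulus

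$$\frac{|1-b_k|(1+\delta y_k)}{\delta r_k\big(1-(y_k/r_k)^{m+1}\big)}\ge\frac{0.6}\delta.$$

Hence the mean of $|F-F_*|^2$ over these points is at least $1/(4\delta^2)$. By (5), each elementary pair in $\mathcal R_j$ has $\|Y\|_F^2\le7/\delta^2$. If the program is defined on $\mathcal R_j$, its squared relative error there is at least $1/56>1/64$. This proves the claim.

*Counting.* For a program of length $s$, let $S'$ be the set of $j$ for which it is good on $\mathcal R_j$. Suppose that it has relative error at most $1/16$ on the equation associated with $S$. Then it is good on at least $3N/4$ of the summands. By the claim, $S$ and $S'$ differ in at most $N/4$ places. Each $S'$ therefore accounts for at most $2^{0.82N}$ sets $S$.

Fix a shape and clear denominators in the definition of goodness. By Lemma 2.1 iii), the condition $j\in S'$ is decided by the signs of two real polynomials of degree $O(m^25^s)$ in at most $4s$ variables. For small $\delta$ we have $\log N\le s$, so Theorem 2.1 bounds the number of sets $S'$, over all shapes, by $e^{O(s^2)}$ with an absolute constant. For small $c_0$ this is less than $2^{0.18N}$. Some $S$ is then not accounted for. ∎

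## 5. A matching iterative method

We now construct programs for a known region. The plan is to separate $E$ from its reciprocal by a rational function and then apply Newton's sign iteration, as in Roberts' method [16]. To gain the factor $\log(1/\delta)$ allowed by Corollary 4.1, we give the separating function small integer coefficients.

### 5.1. A separating function

Let $E\subset\{|z|\le R\}$ have gap $\delta$, where $R>1$. Put $\gamma=\delta/R$ and

$$E_1=E\cup\{|z|\le1/R-\gamma\},\qquad E_0=\{1/b:b\in E\}\cup\{|z|\ge R+\gamma\}\cup\{\infty\}.$$

These sets are at distance at least $\gamma$. Let $\chi$ equal $1$ on $E_1$ and $0$ on $E_0$.

**Lemma 5.1.** *There are polynomials $p,q$ with $\deg p\le\deg q=d$ such that $q$ has no zero in $E_0\cup E_1$, $|p/q-\chi|\le1/8$ on this set, and the following hold.*

*i) If $R$ is fixed, then $d=O(\delta^{-2})$.*

*ii) If $R^2=1+\theta\delta$ with $\theta>1$ fixed, then $d=\Theta(\delta^{-1})$. As polynomials in $z/(R+\gamma)$, both $p$ and $q$ have Gaussian integer coefficients whose moduli sum to $O(d)$.*

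*Proof.* We start from the usual proof of Runge's theorem. In a square grid of mesh $\gamma/8$, let $\Sigma$ be the union of the closed cells at distance at most $\gamma/4$ from $E_1$. Its boundary has distance at least $\gamma/4$ from $E_0\cup E_1$ and lies in the annulus

$$\mathbb A=\{1/R-\gamma\le|z|\le R+\gamma\}.$$

The boundary has $O(\delta^{-2})$ edges in case i) and $O(\delta^{-1})$ edges in case ii). On $E_0\cup E_1$,

$$\chi(z)=\frac1{2\pi\mathrm i}\oint_{\partial\Sigma}\frac{dw}{w-z}.$$

Draw the rays through the $N$th roots of unity, where $N=\lceil256(R+1)/\gamma\rceil$. For each edge choose a point $\zeta\in\mathbb A$ on a ray, within $\gamma/64$ of the midpoint. For $w$ on the edge and $z\in E_0\cup E_1$, we have $|w-\zeta|\le5\gamma/64$ and $|z-\zeta|\ge15\gamma/64$.

On this edge replace $1/(w-z)$ by $-\sum_{l<\nu}(w-\zeta)^l/(z-\zeta)^{l+1}$, where $\nu\ge2$. The integral changes by $O(3^{-\nu}\gamma^3/|z-\zeta|^3)$. There are $O(k)$ edges at distance about $k\gamma$ from $z$, so the total change is $O(3^{-\nu})$. A constant $\nu$ therefore gives a rational function $g$ with $|g-\chi|\le1/16$. This proves i).

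In case ii), each ray carries $O(1)$ poles of $g$, counted with multiplicity. Each ray also meets $\partial\Sigma$. Add copies of such a meeting point to the list of poles until every ray carries the same number $n_0=O(1)$ of points $\zeta$. Put

$$q_0(z)=\prod_\zeta\frac{z-\zeta}{\sqrt{|\zeta|}},\qquad p_0=gq_0,\qquad d=n_0N.$$

We claim that

$$|q_0|=\Theta(1)\quad\text{on }\mathbb A\cap(E_0\cup E_1).\tag{8}$$

For $z=te^{\mathrm i\phi}$ in this set and $\zeta=re^{\mathrm i\alpha}$,

$$\frac{|z-\zeta|^2}{|\zeta|}=\frac{(t-r)^2}r+t\,|e^{\mathrm i\phi}-e^{\mathrm i\alpha}|^2.$$

Replacing $r$ by $r_*=R+2\gamma$ changes this quantity by $O(\delta^2)$. On the $k$th nearest ray to $z$, both values are at least $ck^2\delta^2$, so their ratio is $\exp(O(k^{-2}))$. Hence $|q_0(z)|$ is within constant factors of

$$\big|(z^N-r_*^N)/r_*^{N/2}\big|^{n_0}=\Theta(1),$$

which proves (8).

Write $p_0$ and $q_0$ in the variable $x=z/(R+\gamma)$. By (8), both are $O(1)$ on $|x|=1$. For a small constant $\eta$, multiply their coefficients by $\sqrt d/\eta$. Round the results to Gaussian integers by Theorem 2.2, applied to the real and imaginary parts of the values at the $8d$th roots of unity. Call the resulting polynomials $p,q$.

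The errors $\eta p/\sqrt d-p_0$ and $\eta q/\sqrt d-q_0$ are $O(\eta)$ at these roots of unity. By Bernstein's inequality they are $O(\eta)$ on $|x|=1$, and hence on $|x|\le1$. By (8), their quotients by $q_0$ are $O(\eta)$ on $\mathbb A\cap(E_0\cup E_1)$. This set contains both boundary circles of $\mathbb A$, so the maximum principle extends the estimate to all of $E_0\cup E_1$, including $\infty$.

For small fixed $\eta$, it follows that $q$ has degree $d$, has no zero in $E_0\cup E_1$, and satisfies $|p/q-\chi|\le1/8$ there. By Parseval's identity, the squared moduli of the coefficients sum to $O(d)$. The Cauchy–Schwarz inequality completes the proof. ∎

### 5.2. The iteration

**Theorem 5.1.** *Let $E\subset\{|z|\le R\}$ have gap $\delta$, and let $0<\varepsilon\le1/2$. There is a program that solves $E$ to accuracy $\varepsilon$ and has length*

*i) $O(\delta^{-2}+\log\log(4/\varepsilon))$, if $R>1$ is fixed;*

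*ii) $O(\delta^{-1}/\log(1/\delta)+\log\log(4/\varepsilon))$, if $R^2=1+\theta\delta$ with $\theta>1$ fixed.*

*Proof.* The map $\kappa(z)=(1-z)/(1+z)$ is an involution, and $\kappa(1/z)=-\kappa(z)$. Since $-1\notin E$, we may form $W=\kappa(A)$. Equation (3) becomes

$$WX+XW^\top=\widetilde C:=2(I+A)^{-1}(C^\top-CA^\top)(I+A)^{-\top}.$$

Therefore

$$\mathcal W:=\begin{bmatrix}W&\widetilde C\\0&-W^\top\end{bmatrix}=\begin{bmatrix}I&-X\\0&I\end{bmatrix}\begin{bmatrix}W&0\\0&-W^\top\end{bmatrix}\begin{bmatrix}I&X\\0&I\end{bmatrix}.$$

For a rational function $f$ without poles in $\sigma(\mathcal W)$, the $(1,2)$ block of $f(\mathcal W)$ is thus $f(W)X-Xf(-W^\top)$.

Take $p,q$ from Lemma 5.1 and put

$$f_0=(2p/q-1)\circ\kappa,\qquad f_{k+1}=\tfrac12(f_k+1/f_k).$$

The function $f_0$ is within $1/4$ of $1$ on $\sigma(W)$, and within $1/4$ of $-1$ on $\sigma(-W^\top)$. Since $f_{k+1}\mp1=(f_k\mp1)^2/(2f_k)$, every step is defined, and the errors after $k$ steps are at most $4^{-2^k}$. For normal $A$, half the $(1,2)$ block of $f_k(\mathcal W)$ therefore approximates $X$ with relative error at most $4^{-2^k}$. Each step takes $O(1)$ instructions on the blocks.

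It remains to compute $f_0(\mathcal W)$. Put $V_1=(I-\mathcal W)/(R+\gamma)$ and $V_2=I+\mathcal W$. If $p_l,q_l$ are the coefficients in the variable $z/(R+\gamma)$, then

$$f_0(\mathcal W)=2\Big(\sum_lp_lV_1^lV_2^{d-l}\Big)\Big(\sum_lq_lV_1^lV_2^{d-l}\Big)^{-1}-I.$$

The inverse exists by Lemma 5.1. Horner's rule evaluates each sum from the state $(Y,Z)=(0,I)$ by moves of the forms

$$(Y,Z)\mapsto(V_1Y,V_2Z),\qquad(Y,Z)\mapsto(Y+\alpha Z,Z).$$

This takes $O(d)$ instructions and proves i).

In case ii), the coefficient bound lets us use $O(d)$ moves with $\alpha\in\{\pm1,\pm\mathrm i\}$. We must then multiply out a word of length $O(d)$ in five fixed $2\times2$ block matrices. We use the table method of Lupanov [12] and Savage [18]. Compute all words of length at most $\ell=\lfloor\frac12\log_5d\rfloor$, which takes $O(\sqrt d)$ instructions. Cutting the long word into pieces of length at most $\ell$ leaves $O(d/\log d)$ products. ∎

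Theorems 3.1, 3.2 and 5.1 and Corollary 4.1 together give the estimates announced in Section 1.

**Corollary 5.1.** *In the model of Definition 2.1, for fixed $\theta$ and $\delta\to0$,*

$$T(\sqrt{1+\theta\delta},\delta)=\begin{cases}\Theta(\log(1/\delta)),&-1\le\theta<1,\\[2pt]\Theta\big(\delta^{-1}/\log(1/\delta)\big),&\theta>1.\end{cases}$$

*For fixed $R>1$, the cost $T(R,\delta)$ is $\Omega(\delta^{-2}/\log^2(1/\delta))$ and $O(\delta^{-2})$.*

## 6. Conclusion

For complex ⊤-Sylvester equations with gap $\delta$, iterations built from sums, products, inverses and transposes keep a logarithmic cost, at fixed accuracy, on spectra that extend slightly beyond the unit circle. The threshold is the radius $\sqrt{1+\delta}$, and we have found the order of the worst-case cost on both sides of it.

The lower bounds do not apply to methods that manipulate entries, such as the Schur method, or that use complex conjugation. In particular, they do not cover the equation $AX+X^HB=C$. We have not settled the boundary case $\theta=1$, the logarithmic factors for fixed $R>1$, or the best exponent in Theorem 4.2. Algorithm 1 converges linearly, and we do not know whether length $O(\log(1/\delta)+\log\log(1/\varepsilon))$ is attainable in the model of Definition 2.1 for all $\theta<1$.
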